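# Memory Limits of Sketching for Combinatorial Inference with Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory sketching can save when testing the graph of a Gaussian graphical model with weak signals. We consider well-conditioned $d$-dimensional models of bounded degree whose edge weights have magnitude at least $\beta$, where $d^{-O(1)}\le\beta\le(d\log d)^{-2}$. A test makes $p$ passes over $n\ge\beta^{-2}$ samples with $M$ bits of memory. It must distinguish graphs with a property from graphs that are $\epsilon$-far from it in the bounded-degree distance. For connectivity, with degree bound at least three and small $\epsilon\gtrsim1/d$, we prove $pMn\beta^2=\Omega(d/\epsilon)$. For a large enough constant degree bound and a small constant $\epsilon$, we prove $pMn\beta^2=\Omega(d^{3/2}/\log^2d)$ for bipartiteness and $pMn\beta^2=\Omega(d^2/\log^2d)$ for $K$-colorability with fixed $K\ge3$. A streaming form of neighborhood sketching attains all three bounds up to logarithmic factors, over explicit ranges of $M$. Our main tool converts a memory-bounded statistical test into a communication protocol for a graph problem, with a saving of a factor of nearly $d$.

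## 1 Introduction

Many questions about a graphical model concern the global structure of its graph, such as connectivity or chromatic number. Neykov, Lu and Liu [15] studied the signal strength needed to answer such questions. Sun, Lu and Liu [18] pointed out that computation and storage may prevent us from estimating the whole model. They therefore introduced a gap $\epsilon$ between the hypotheses, as in property testing [12]. Their connectivity test explores about $1/\epsilon$ neighborhoods, each by a regression on all $d$ variables. Their colorability and clique tests subsample vertices, but only after estimating the whole precision matrix. They give no lower bounds, which leaves open whether a different sketch could do much better.

Two lines of work bear on this question. The first concerns statistical inference with bounded memory. Building on [16], Dagan and Shamir [5] proved that detecting one Gaussian correlation of size $\beta=\widetilde O(d^{-3})$ requires $pMn\beta^2=\widetilde\Omega(d^2)$, and [10] treats a range of other planted structures. Our hypotheses differ in order $\epsilon d$ edges, so a test need not find any particular edge. The second line concerns algorithms that read the edges of a graph [1, 8] or query exact covariances [6]. Lower bounds in those models do not apply directly, because a single Gaussian sample depends on the entire graph.

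In this paper we connect the two lines. For bounded-degree models with $d^{-O(1)}\le\beta\le(d\log d)^{-2}$ and $n\ge\beta^{-2}$, we show that the smallest possible value of $pMn\beta^2$ is, up to logarithmic factors,

$$
d/\epsilon\ \text{ for connectivity},\qquad d^{3/2}\ \text{ for bipartiteness},\qquad d^2\ \text{ for $K$-colorability},\ K\ge3 .
$$

The last two statements require a small constant $\epsilon$ and a large constant degree bound. In this regime, the dependence on $d$ and $\epsilon$ of neighborhood sketching is thus optimal for connectivity. For three or more colors, a constant gap saves only logarithmic factors over recovering the whole graph. The lower bounds allow unlimited computation and arbitrary nonlinear sketches.

The connectivity bound follows from a Fisher information argument in the spirit of [3], but for constant $\epsilon$ that argument stops at order $d$. Our main contribution is a lifting theorem that goes further. It shows that a few parties who share a graph can simulate a streaming test with about $pMn\beta^2/d$ bits of communication. The proof linearizes the test, bounds the information it reveals by a logarithmic Sobolev inequality, and compresses it by the method of [2]. For bipartiteness we then apply the communication bound of Fei, Minzer and Wang [8].

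## 2 Combinatorial Inference via Streaming

In this section we state the testing problem, give a streaming neighborhood sketch, and define the games used in the lower bounds.

Let $X_1,\dots,X_n$ be i.i.d. $N_d(0,\Sigma)$ and let $\Theta=\Sigma^{-1}$. The graph $G(\Theta)$ has an edge $jk$ whenever $j\neq k$ and $\Theta_{jk}\ne0$. For constants $s$ and $\kappa>1$, define

$$
\mathcal M(s,\beta)=\Big\{\Theta=\Theta^\top:\ \lambda_{\min}(\Theta)\ge\kappa^{-1},\ \|\Theta\|_1\le\kappa,\ \deg G(\Theta)\le s,\ |\Theta_{jk}|\ge\beta\text{ on edges}\Big\},
$$

where $\|\cdot\|_1$ is the largest absolute column sum and $\deg$ is the maximum degree. A graph is *$\epsilon$-far* from a property if at least $\epsilon sd/2$ edges must be changed to obtain a graph of maximum degree at most $s$ with that property. This is the distance used for connectivity in [18]. For colorability, [18] normalizes by $d^2$, and then every bounded-degree graph is within $O(1/d)$ of being colorable. We therefore use the bounded-degree distance throughout.

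An *$(n,p,M)$-algorithm* reads $X_1,\dots,X_n$ in order $p$ times and keeps $M$ bits between samples. Each update is an arbitrary measurable function of the time, the state, the current sample and a freely available random string. The output depends on the final state and the random string. The algorithm is a *test* if it distinguishes graphs with the property from $\epsilon$-far graphs, with both errors at most $1/3$ uniformly over $\mathcal M(s,\beta)$. Its *cost* is

$$W=pMn\beta^2 .$$

Our lower bounds assume that, for some constant $a>2$,

$$d^{-a}\le\beta\le(d\log d)^{-2},\qquad n\ge\beta^{-2}.\tag{2.1}$$

The second condition follows from the assumption $\beta\ge C\sqrt{\log d/n}$ of [18]. Throughout, $d$ is sufficiently large. Constants may depend on $s,\kappa,a$ and on the fixed parameters of the property or game.

### 2.1 Streaming Neighborhood Sketch

A *neighborhood query* returns the neighbors of a given vertex. Algorithm 1 answers one by forward regression, a standard method for these models (see, e.g., [13]). We cut the stream into batches of $C\beta^{-2}\log^3d$ samples and read them cyclically. Each covariance entry is estimated from one batch.

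---
**Algorithm 1** Streaming Neighborhood Query

1. **Input:** a vertex $v$. Set $A=\{v\}$ and $\tau=\beta/(8\kappa\sqrt s)$.
2. Estimate $\Sigma_{AA}$ and set $\widehat w=\widehat\Sigma_{AA}^{-1}e_v$.
3. Compute $\widehat g_j=\widehat\Sigma_{jA}\widehat w$ for all $j\notin A$, handling as many $j$ per batch as memory allows. Keep only the largest $|\widehat g_j|$ and its index.
4. If this value is at least $\tau$, add its index to $A$ and return to line 2.
5. **Output:** $\{j\in A\setminus\{v\}:|\widehat w_j|\ge\beta/2\}$.
---

### 2.2 Graph Games

A *graph game* has constants $k$, $\alpha>0$, $c_0$ and $\rho\in\{1,2\}$, and a size $N\ge d/c_0$. An *item* is an element of $[N]^\rho\times\{0,1\}$. Each of $k$ parties holds a set of exactly $m\le(1-\alpha)N$ items, no two of which agree in any of the first $\rho$ coordinates. We write $\mu$ for the distribution in which the $k$ inputs are independent and uniform.

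The game also specifies a public graph $H$ on at most $d-2kN$ vertices, and a set $\Gamma_j(y)\subset V(H)$ for each party $j$ and item $y$. Each vertex belongs to $\Gamma_j(y)$ for at most $c_0N^{\rho-1}$ items $y$.

Given the inputs $x$, we build a graph $G_x$ from $H$. For each party $j$ and each item $y$ it holds, we add a new vertex, called the *center*, and join it to $\Gamma_j(y)$. We then add isolated vertices until there are $d$ vertices. We require $\deg G_x\le s$ for all $x$.

The parties communicate by broadcast and may use public and private coins. For another input distribution $\nu$, the *advantage* of a protocol is $\mathbb P_\nu(\text{accept})-\mathbb P_\mu(\text{accept})$.

## 3 Statistical Property

We begin with connectivity and cliques, for which we obtain the full dependence on the gap.

**Theorem 3.1.** Assume (2.1) and $s\ge3$. Consider connectivity, or the property of having no $r$-clique, where $3\le r\le s+1$. There are constants $c,\epsilon_0>0$ such that, for $2/(sd)\le\epsilon\le\epsilon_0$, every test satisfies

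$$W\ge c\,d/\epsilon .$$

The proof adds random edges to a fixed graph and gives $W\gtrsim1/\pi$, where $\pi$ is the largest probability of adding a given edge. Adding order $d$ edges forces $\pi\gtrsim1/d$. The next theorem is what allows bounds above order $d$ at a constant gap.

**Theorem 3.2.** Assume (2.1). Consider a graph game, an input distribution $\nu$ and a graph property. Suppose that $G_x$ has the property almost surely under $\nu$, and is $\epsilon$-far from it with probability $1-o(1)$ under $\mu$. If the property has a test of cost $W$, then the game has a protocol with advantage at least $0.9$ that uses at most

$$C\Big(\log d+\frac{W\log^2d}{d}\Big)\quad\text{bits}.$$

Applying Theorem 3.2 to two games gives our main lower bounds.

**Theorem 3.3.** For every $K\ge2$ there is $s_0$ such that, for every $s\ge s_0$, there are $c,\epsilon_0>0$ with the following property. Under (2.1) and for $0<\epsilon\le\epsilon_0$, every test of $K$-colorability satisfies

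$$W\ge\frac{c\,d^{3/2}}{\log^2d}\quad\text{if }K=2,\qquad\qquad W\ge\frac{c\,d^2}{\log^2d}\quad\text{if }K\ge3 .$$

Finally, we show that neighborhood sketching matches these bounds.

**Theorem 3.4.** Let $d^{-a}\le\beta\le1$. Suppose that a property can be distinguished from $\epsilon$-farness with error at most $1/4$ by $Q$ neighborhood queries in $R$ adaptive rounds. For some $\Lambda=(\log d)^{O(1)}$, an $(n,p,M)$-test exists whenever

$$M\ge\Lambda Q,\qquad n\ge\Lambda\beta^{-2},\qquad pn\ge\Lambda\beta^{-2}\,(R+dQ/M).$$

In particular, $W=\widetilde O(dQ)$ is attainable when $\Lambda Q\le M\le dQ/R$ and $p\le dQ/M$. The testers listed in Appendix F give the table below. It holds under the assumptions of Theorems 3.1 and 3.3, with $\epsilon$ constant in the last two rows, and omits logarithmic factors.

| Property | $Q$ | $R$ | Optimal $W$ | Attained for $M$ between |
|---|---|---|---|---|
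| Connectivity | $1/\epsilon$ | $1/\epsilon$ | $d/\epsilon$ | $1/\epsilon$ and $d$ |
| No $r$-clique | $1/\epsilon$ | $2$ | $d/\epsilon$ | $1/\epsilon$ and $d/\epsilon$ |
| Bipartiteness | $\sqrt d$ | $1$ | $d^{3/2}$ | $\sqrt d$ and $d^{3/2}$ |
| $K$-colorability, $K\ge3$ | $d$ | $1$ | $d^2$ | $d$ and $d^2$ |

**Remark 3.5.** Some restriction to weak signals is necessary, as [5] observed for correlation detection. Storing $\widetilde O(\beta^{-2})$ samples recovers the graph with $W=\widetilde O(d/\beta^2)$. Hence the $d^2$ bound fails when $\beta\ge d^{-1/2+\delta}$ for a fixed $\delta>0$. We do not determine the optimal cost for $\beta>(d\log d)^{-2}$. Our results concern memory and samples, not running time.

---

# Supplement

We first state the results that we use from the literature. We then linearize streaming algorithms and prove the four theorems.

## A Auxiliary Lemmas

**Lemma A.1** ([7, 14]). Let $\sigma$ be a uniform permutation of $[N]$ and let $g$ be an independent uniform transposition. For every real function $f$,

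$$\operatorname{Ent}(f^2):=\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le CN\log N\cdot\mathbb E\big(f(\sigma)-f(\sigma\circ g)\big)^2 .$$

We also use the same inequality for a fair bit and its flip, with an absolute constant, and the tensorization of entropy over independent variables.

**Lemma A.2** ([8]). There is a rational $\alpha_0\in(0,1/2]$ such that the following holds for each fixed $k_0$. Let $U_1,U_2,U_3$ be disjoint sets of size $N$, where $\alpha_0N$ is an integer. For each of the three pairs of sets, $k_0$ parties receive independent uniform matchings of size $\alpha_0N$ between the two sets, with one bit on each edge. Under $\mu$ the bits are independent and uniform. Under $\nu$ the bit on $uv$ is $z_u+z_v$, for a hidden uniform $z\in\mathbb F_2^{3N}$. Every protocol with advantage $0.9$ uses $\Omega(\sqrt N)$ bits.

This is the communication bound behind Theorem 1.2 of [8], specialized to Max-Cut on a triangle; see Sections 1.3.1 and 3.4 there. Their edge labels lie in $\mathbb F_2^2$. Our bit is one plus the sum of the two coordinates. The remaining bit is independent and uniform under both distributions, so the two games are equivalent.

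**Lemma A.3** ([4]). There is $\delta\in(0,1]$ such that, for all large $v$, some $A\in\mathbb F_2^{10v\times v}$ has at most three ones in each row, at most $30$ ones in each column, and every set of at most $\delta v$ rows linearly independent.

## B Linearization of Streaming Algorithms

We identify symmetric matrices with zero diagonal with vectors indexed by unordered pairs. Norms and inner products in this section are those of vectors. Let $\mathcal T$ be the set of such $\theta$ with entries in $\{0,\pm\beta\}$ and maximum degree at most $s$. This set is closed under deleting edges, and $I+\theta\in\mathcal M(s,\beta)$ for $\theta\in\mathcal T$.

A *linear experiment* generates $T$ symbols from a finite alphabet. After history $h$, it generates $\omega$ with probability

$$P_\theta(\omega\mid h)=q_h(\omega)\big(1+\langle u_{h,\omega},\theta\rangle\big),\qquad\text{where }\sum_\omega q_h(\omega)u_{h,\omega}=0$$

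and $q_h$ is a probability vector. It accepts or rejects according to the final history. It is *$\eta$-bounded* if $|\langle u_{h,\omega},\theta\rangle|\le\eta$ for all $\theta\in\mathcal T$. It has *energy at most $\mathcal E$* if, along every sequence of histories $h_0,h_1,\dots,h_T$,

$$\sum_{t<T}\sum_\omega q_{h_t}(\omega)\|u_{h_t,\omega}\|_2^2\le\mathcal E.\tag{B.1}$$

**Lemma B.1.** Assume (2.1) and $W\le d^2$, and fix $\delta>0$. For every deterministic $(n,p,M)$-algorithm there is an $o(1)$-bounded linear experiment with $T\le2n$ and energy at most $C_\delta pMn$ that has the following property. For every $\theta\in\mathcal T$, its acceptance probability is within $\delta$ of that of the algorithm under $\Theta=I+\theta$.

*Proof.* As in [5], we divide the stream into blocks. We choose block length $b=pM$, so that $b\le W\le d^2\le n$. After appending ignored samples, there are $B\le2n/b$ blocks.

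**Step 1: Linearizing one block.** Let $\mathbb P_0$ be the standard Gaussian law of a block $x\in\mathbb R^{b\times d}$, and put $S_{jk}=-\sum_{l\le b}x_{lj}x_{lk}$. If $v$ is a unit vector with associated matrix $V$, then $\operatorname{tr}V=0$ and $\operatorname{tr}V^2=2$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,

$$\mathbb E_0e^{\lambda\langle S,v\rangle}=\det(I+\lambda V)^{-b/2}\le e^{b\lambda^2},\qquad|\lambda|\le1/3.\tag{B.2}$$

Let $F=\{\|S\|_\infty\le30\sqrt b\log d\}$ and $\bar S=S\mathbf 1_F$. Taking $\lambda=\pm1/(3\sqrt b)$ in (B.2) gives $\mathbb P_0(F^c)\le2d^{-8}$. Negating column $j$ preserves $F$ and negates $S_{jk}$, so $\mathbb E_0\bar S=0$. Moreover,

$$|\langle\bar S,\theta\rangle|\le15sd\beta\sqrt b\log d\le15s/\log d=:\eta .$$

Hence $\bar L_\theta=1+\langle\bar S,\theta\rangle$ is a density with respect to $\mathbb P_0$.

The true density of a block is $L_\theta=e^Y/\mathbb E_0e^Y$, where $Y=\langle S,\theta\rangle$. Put $\gamma=\beta\sqrt{bsd}$, which is $o(1)$ and at least $\sqrt b\|\theta\|_2$. By (B.2), $\mathbb E_0e^{|Y|/(3\gamma)}\le3$. Since $\mathbb E_0Y=0$, Taylor's theorem and Hölder's inequality give

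$$\|L_\theta-1-Y\|_{L^2}=O(\gamma^2),\qquad\|Y\mathbf 1_{F^c}\|_{L^2}=O(\gamma d^{-2}).$$

Thus $\chi^2(L_\theta\|\bar L_\theta)=O(\gamma^4+\gamma^2d^{-4})$. The Kullback–Leibler divergence over all blocks is at most

$$CB(\gamma^4+\gamma^2d^{-4})\le C(W\beta^2d^2+Wd^{-3})=o(1).\tag{B.3}$$

We may therefore give the blocks density $\bar L_\theta$, at a cost of $o(1)$ in total variation.

**Step 2: Linearizing the states.** Record the memory state after every block in every pass. This gives $T=pB\le2n$ symbols, whose law we denote by $\bar P_\theta$. The inputs consistent with a history $h$ form a product set $\prod_iA_i(h)$. We discard histories of probability zero and put $\bar S_i(h)=\mathbb E_0[\bar S\mid A_i(h)]$. If block $i$ is read after $h$, define

$$q_h(\omega)=\frac{\mathbb P_0(A_i(h\omega))}{\mathbb P_0(A_i(h))},\qquad u_{h,\omega}=\bar S_i(h\omega)-\bar S_i(h).$$

These define a $2\eta$-bounded linear experiment $P_\theta$, whereas

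$$\bar P_\theta(\omega\mid h)=q_h(\omega)\Big(1+\frac{\langle u_{h,\omega},\theta\rangle}{1+\langle\bar S_i(h),\theta\rangle}\Big).$$

Let $\mathbb P^i$ be the law under which block $i$ has density $1$ and the other blocks have density $\bar L_\theta$. On histories, $\bar P_\theta\le2\mathbb P^i$. By the product structure, $\bar S_i(h_t)$ is the conditional expectation under $\mathbb P^i$, given $h_t$, of the statistic $\bar S$ of block $i$. It is therefore a martingale starting at zero. When block $i$ is read, the next symbol has law $q_h$ under $\mathbb P^i$.

Write $Y_t^i=\langle\bar S_i(h_t),\theta\rangle$. The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\bar P_\theta\|P_\theta)\le C\sum_i\mathbb E^i\sum_t(Y^i_{t-1})^2(Y^i_t-Y^i_{t-1})^2\le C\sum_i\mathbb E^i(Y_T^i)^4\le CB\gamma^4=o(1).$$

The second inequality uses the martingale property and $(x+y)^4\ge x^4+4x^3y+2x^2y^2$. The third is Jensen's inequality, and the last step is (B.3).

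**Step 3: Bounding the energy.** Suppose that $\mathbb P_0(A)=e^{-\ell}$. For every unit vector $v$, Jensen's inequality and (B.2) give

$$\mathbb E_0\big[|\langle S,v\rangle|\,\big|\,A\big]\le3(\ell+\log2+b/9).$$

The same bound therefore holds for $\|\mathbb E_0[\bar S\mid A]\|_2$.

Now fix all blocks other than $i$. The final history is determined by the $p$ states recorded after block $i$. The sets $A_i(h_T)$ thus partition the values of this block into at most $2^b$ cells. It follows that

$$\mathbb P^i\big(-\log\mathbb P_0(A_i(h_T))>b+y\big)\le e^{-y},$$

and hence $\mathbb E^i\|\bar S_i(h_T)\|_2^2\le Cb^2$. By orthogonality of martingale increments, the left side of (B.1) has $\bar P_\theta$-expectation at most

$$2\sum_i\mathbb E^i\|\bar S_i(h_T)\|_2^2\le CBb^2\le CpMn .$$

Take $\mathcal E=C_\delta pMn$. By Markov's inequality and Step 2, the sum exceeds $\mathcal E$ with $P_\theta$-probability at most $\delta/2+o(1)$. Set $u=0$ from the first step at which the sum would exceed $\mathcal E$. The resulting experiment has all the stated properties. ∎

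The next lemma says that an experiment of small energy barely responds to a random addition of edges.

**Lemma B.2.** Consider a $1/2$-bounded linear experiment with energy at most $\mathcal E$. Fix $\theta\in\mathcal T$, and let $\zeta$ be random with entries in $\{0,\pm\beta\}$ and $\theta+\zeta\in\mathcal T$. Suppose that $\mathbb P(\zeta_e\ne0)\le\pi$ for every pair $e$, and that the signs of $\zeta$ are independent and uniform given its support. Then

$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta+\zeta})\le2\pi\beta^2\mathcal E .$$

*Proof.* The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_\theta\|P_{\theta+\zeta})\le2\,\mathbb E_\theta\sum_{t<T}\sum_\omega q_{h_t}(\omega)\langle u_{h_t,\omega},\zeta\rangle^2 .$$

The law of the histories on the right does not depend on $\zeta$, and $\mathbb E\langle u,\zeta\rangle^2\le\pi\beta^2\|u\|_2^2$ for each $u$. ∎

## C Proof of Theorem 3.1

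For each property we construct $\theta$ and $\zeta$ as in Lemma B.2, with $\pi\le C\epsilon/d$, such that $\theta$ and $\theta+\zeta$ lie in opposite hypotheses.

**Connectivity:** Let $\theta$ have weight $\beta$ on $k=\lceil\epsilon sd/2\rceil+1$ disjoint paths that cover the vertices and whose sizes differ by at most one. This graph is $\epsilon$-far from connected. For small $\epsilon_0$ we have $k\le d/2$. Each path can then be split into an entry set and an exit set, each of size at least $d/(4k)$.

Order the paths uniformly at random. Join a uniform exit vertex of each path to a uniform entry vertex of the next. Let $\zeta$ have independent uniform weights $\pm\beta$ on these edges. The new graph is connected and has maximum degree at most three. A given path immediately follows another given path with probability $1/k$, so $\pi\le k^{-1}(4k/d)^2\le C\epsilon/d$.

**Cliques:** Let $\theta=0$. Let $\zeta$ have independent uniform weights $\pm\beta$ on $k=\lceil\epsilon sd/2\rceil$ uniformly placed disjoint $r$-cliques. These fit when $\epsilon_0$ is small. Destroying them takes $k$ deletions, and $\pi=k\binom r2/\binom d2\le C\epsilon/d$.

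**Conclusion:** Since $d/\epsilon\le sd^2/2$, we may assume $W\le d^2$. Fix the random string of the test so that its acceptance probability under $\theta$ differs by at least $1/3$ from its average acceptance probability under $\theta+\zeta$. Apply Lemma B.1 with $\delta=1/12$. Pinsker's inequality and Lemma B.2 give

$$\tfrac16\le\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta+\zeta})\le\sqrt{\pi\beta^2\mathcal E}\le\sqrt{C\epsilon W/d}.$$

This completes the proof of Theorem 3.1. ∎

## D Proof of Theorem 3.2

Run a constant number of copies of the test on disjoint samples and take the majority. This reduces both errors to $0.01$ and multiplies $W$ by a constant. If now $W>d^2$, the parties can broadcast their inputs in $O(d\log d)$ bits and evaluate the property. We therefore assume $W\le d^2$.

**Step 1: Hiding the centers.** Give each party its own pool of $2N$ vertices outside $H$. The party places its centers at distinct uniform vertices of its pool, and gives their edges independent uniform weights $\pm\beta$. The edges of $H$ have weight $\beta$. This defines $\theta\in\mathcal T$, whose graph is isomorphic to $G_x$.

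The test has advantage at least $0.97$ between the two resulting distributions of $\theta$. Fix its random string so as to keep this advantage, and apply Lemma B.1 with $\delta=0.01$. We obtain a linear experiment with advantage at least $0.95$ and $\beta^2\mathcal E\le CW$.

**Step 2: One speaker per step.** Partition the vertex pairs among the parties so that party $j$ owns all pairs between $H$ and its pool. Let $D_j$ be the coordinate projection onto the pairs owned by $j$. Party $j$ knows $D_j\theta$, and $\sum_jD_j=I$. Replace each step by one that generates $(j,\omega)$ with probability

$$\frac{q_h(\omega)}k\big(1+k\langle u_{h,\omega},D_j\theta\rangle\big),\tag{D.1}$$

where $q$ and $u$ ignore the earlier values of $j$. Summing over $j$ shows that the sequence of symbols $\omega$ has the same law as before.

The new experiment is linear, with vectors $kD_ju_{h,\omega}$. It is still $o(1)$-bounded because $D_j\theta\in\mathcal T$, and its energy grows by a factor of at most $k$. The index $j$, which we call the *speaker*, is uniform given the past. The speaker can compute (D.1). From now on $P_\theta$ and $\mathcal E$ refer to this experiment.

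**Step 3: Bounding the information.** Put $\widetilde P=\mathbb E_\mu P_\theta$ and $\mathcal I=\mathbb E_\mu\mathrm{KL}(P_\theta\|\widetilde P)$, where the expectations include the randomization of Step 1. We claim that

$$\mathcal I\le CW\log d/d.\tag{D.2}$$

Under $\mu$, each party's part of $\theta$ can be generated from the following independent objects:

- uniform permutations $\sigma_1,\dots,\sigma_\rho$ of $[N]$;
- a uniform ordering $\sigma_0$ of its pool;
- $s+1$ fair bits for each *slot* $l\in[m]$.

Slot $l$ holds the item with coordinates $\sigma_1(l),\dots,\sigma_\rho(l)$ and has center $\sigma_0(l)$. Its bits give the last coordinate of the item and the signs of its edges. Let $\xi$ collect these objects for all parties.

A *move* $g$ flips one specified bit, or transposes two specified positions in one permutation. There are $O(1)$ permutations and $O(N)$ bits. Lemma A.1 and tensorization therefore give

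$$\operatorname{Ent}(f^2)\le CN\log N\cdot\mathbb E\big(f(\xi)-f(g\xi)\big)^2$$

for a random move $g$, independent of $\xi$, whose law does not depend on $f$. Apply this to $f(\xi)=\sqrt{P_{\theta(\xi)}(h)}$ and sum over all final histories $h$. With $\mathsf H^2(P,P')=\sum_h(\sqrt{P(h)}-\sqrt{P'(h)})^2$, we get

$$\mathcal I\le CN\log N\cdot\max_g\mathbb E\,\mathsf H^2(P_{\theta(\xi)},P_{\theta(g\xi)}).\tag{D.3}$$

Fix a move $g$. It affects a fixed set of at most two slots. Deleting the edges of these slots from $\theta(\xi)$ or from $\theta(g\xi)$ gives the same vector $\theta^\circ\in\mathcal T$. Since $g\xi$ has the law of $\xi$, the triangle inequality and $\mathsf H^2\le\mathrm{KL}$ give

$$\mathbb E\,\mathsf H^2(P_{\theta(\xi)},P_{\theta(g\xi)})\le4\,\mathbb E\,\mathrm{KL}(P_{\theta^\circ}\|P_{\theta(\xi)}).$$

Condition on the contents of all other slots, which determine $\theta^\circ$. A deleted slot has its center uniform on at least $N$ vertices. Independently, its item is uniform on at least $(\alpha N)^\rho$ items. A given pair is therefore among the deleted edges with probability at most

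$$2\cdot\frac1N\cdot\frac{c_0N^{\rho-1}}{(\alpha N)^\rho}=O(N^{-2}).$$

The signs of these edges are independent and uniform. By Lemma B.2, the expected divergence is at most $CW/N^2$. Substituting into (D.3) and using $N\asymp d$ proves (D.2).

**Step 4: Compression.** We use the rejection sampling idea of [2], and give the details for $k$ parties. Let $\lambda_t$ be the ratio of the conditional probabilities of the $t$-th symbol under $P_\theta$ and $\widetilde P$. The conditional probability under $\widetilde P$ is an average of expressions (D.1), so $\lambda_t\in[1/2,2]$. The speaker at step $t$ can compute $\lambda_t$.

We divide the history into phases. Within a phase, let $Z_j$ be the product of the ratios $\lambda_t$ at the steps where $j$ has spoken. The phase ends when some $Z_j$ first leaves $(1/2,2)$, or at time $T$. At its end, every $Z_j$ is at most $4$. To generate a phase from the current history, the parties repeat the following trial.

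1. They draw a full continuation from $\widetilde P$ with public coins.
2. Each party announces the first exit time of its own product, or $T$ if there is none. The earliest of these times ends the proposed phase.
3. Each party $j$ independently announces approval with probability $Z_j/4$, evaluated at that time. The phase is adopted if all approve.

A trial adopts a given phase with probability

$$\widetilde P(\text{phase}\mid h)\prod_j\frac{Z_j}4=4^{-k}P_\theta(\text{phase}\mid h).$$

The simulation is therefore exact on every input. A phase takes $4^k$ trials in expectation. A trial uses $O(\log T)=O(\log d)$ bits, because $T\le2n\le2d^{2+2a}$.

It remains to bound the number $\Phi$ of phases. The speaker is uniform under both $P_\theta$ and $\widetilde P$. Hence $\mathbb E_\theta[\lambda_t^{-1}\mid h_{t-1},\text{speaker}]=1$, and $1/Z_j$ is a $P_\theta$-martingale within each phase. Optional stopping gives

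$$\mathrm{KL}(P_\theta\|\widetilde P)=\mathbb E_\theta\sum_{\text{phases}}\sum_j\Big(\log Z_j+\frac1{Z_j}-1\Big)\ge\frac{\mathbb E_\theta\Phi-1}6 .$$

The inequality holds because $\log z+1/z-1$ is nonnegative, and exceeds $1/6$ outside $(1/2,2)$.

The expected communication under $\mu$ is thus at most $C(1+\mathcal I)\log d$. Stop and accept if the communication would exceed $100$ times this bound. This raises the acceptance probability under $\mu$ by at most $0.01$, and cannot lower it under $\nu$. In particular, no information bound under $\nu$ is needed. The advantage is at least $0.94$, and (D.2) completes the proof of Theorem 3.2. ∎

## E Proof of Theorem 3.3

We construct two graph games. In each, $H$ has $O(N)$ vertices and the degrees of $G_x$ are bounded by a constant $s_0$. We can therefore choose $N\asymp d$ that meets the size and divisibility requirements. Adding edges never helps to color a graph. To prove $\epsilon_0$-farness, it thus suffices to show that every $K$-coloring has $\Omega(N)$ monochromatic edges.

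**Bipartiteness:** Take the game of Lemma A.2 with $k_0\alpha_0\ge10$. Its items are labeled edges $(u,v;\ell)$, so $\rho=2$ and $\alpha=1/2$. Let $H$ consist of one edge $u^0u^1$ for each $u\in U_1\cup U_2\cup U_3$, and put

$$\Gamma_j(u,v;\ell)=\{u^0,v^\ell\}.$$

A vertex lies in this set for at most $2N$ items, and $\deg G_x\le2k_0+1$. Under $\nu$, color $u^\ell$ by $z_u+\ell$. The two neighbors of each center then have the same color, so $G_x$ is bipartite.

Under $\mu$, the items give $m'\ge30N$ equations $z_u+z_v=\ell$ with independent uniform right sides. By Hoeffding's inequality, every $z$ violates at least $m'/4$ of them, except with probability $2^{3N}e^{-m'/8}=o(1)$.

Given a 2-coloring of $G_x$, let $z_u$ be the color of $u^0$. A violated equation forces a monochromatic edge at its center or at $v^0v^1$. Each edge accounts for at most $2k_0$ equations, so there are $\Omega(N)$ monochromatic edges. Theorem 3.2 and Lemma A.2 now give

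$$\log d+W\log^2d/d\ge c\sqrt d,$$

which proves the bound for $K=2$.

**The game for $K\ge3$:** We compose the linear system of Lemma A.3 with an inner product, in the spirit of [17]. Linear lower bounds for the related edge-stream problem are proved in [8]. Here we give a short direct argument for a game of the required form.

Let $v$ be even, $w=\lceil22/\delta\rceil$ and $N=10vw$. Two parties hold $x,x'\in(\mathbb F_2^w)^{10v}$. Put $y_i=\langle x_i,x_i'\rangle$. Let $\mu_0$ be the uniform distribution, and let $\nu_0$ be $\mu_0$ conditioned on the solvability of $Az=y$. Then $d\nu_0/d\mu_0=\psi/\mathbb E_{\mu_0}\psi$, where

$$\psi=\sum_{g:\,g^\top A=0}(-1)^{\langle g,y\rangle}.$$

Every nonzero $g$ in this sum has weight $|g|>\delta v$. For a rectangle $\mathcal R$, Lindsey's lemma gives $|\mathbb E_{\mu_0}\mathbf 1_{\mathcal R}(-1)^{\langle g,y\rangle}|\le2^{-w|g|/2}$. Consequently,

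$$|\mathbb E_{\mu_0}\mathbf 1_{\mathcal R}(\psi-1)|\le2^{10v}\,2^{-11v}=2^{-v}.$$

Applying this also to the whole space shows that $|\nu_0(\mathcal R)-\mu_0(\mathcal R)|=O(2^{-v})$. Once its coins are fixed, a $t$-bit protocol has at most $2^t$ accepting rectangles. Advantage $0.9$ therefore requires $\Omega(N)$ bits.

Now let each party erase a uniform set of $v/2$ of its $N$ bits. It holds each remaining position, together with its value, as an item. This turns $\mu_0$ into the uniform distribution $\mu$ of a game with $\rho=1$ and $\alpha=1/(20w)$. It turns $\nu_0$ into a distribution $\nu$. The parties can perform the erasures themselves, so the lower bound $\Omega(N)$ still holds.

**The graph for $K\ge3$:** Regard the $v$ coordinates of $z$ and the $2N$ input bits as Boolean variables. Give each variable a $K$-clique $\{t,f,o_1,\dots,o_{K-2}\}$, and a *value vertex* adjacent to $o_1,\dots,o_{K-2}$. In a proper coloring the value vertex has the color of $t$ or of $f$, which we read as $1$ or $0$.

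Each equation $(Az)_i=\langle x_i,x_i'\rangle$ involves at most $3+2w$ variables and receives a gadget of constant size, built as follows.

- Force the vertices $t$ of its variables to have one color, and likewise the vertices $f$. Two vertices are forced to agree by joining both to a new $(K-1)$-clique.
- Attach to the value vertices the standard 3-coloring gadget for the Boolean formula of the equation [9]. Use $t,f,o_1$ of the first variable as its palette, and join its new vertices to $o_2,\dots,o_{K-2}$ of that variable.

A proper coloring of the variables extends to this gadget exactly when their colors $t$ agree, their colors $f$ agree, and the equation holds. This defines $H$. Its degrees are bounded because each variable occurs in at most $30$ equations.

For an item with value $1$, let $\Gamma_j$ consist of the value vertex and all clique vertices except $f$. Its center can be colored properly exactly when the value is $1$. For value $0$, exchange $t$ and $f$. Each vertex lies in at most two of these sets. Under $\nu$, a solution $z$ and the original input bits give a proper $K$-coloring of $G_x$.

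Under $\mu_0$, a fixed $z$ violates each equation independently with probability at least $(1-2^{-w})/2\ge0.45$. By Hoeffding's inequality, every $z$ violates at least $2v$ equations, except with probability $2^ve^{-1.25v}=o(1)$. At most $v$ equations contain an erased bit.

Given any $K$-coloring of $G_x$, read off $z$, choosing arbitrarily where a variable is improperly colored. At least $v$ violated equations contain no erased bit. Each of them has a monochromatic edge in its gadget, in one of its variables, or at one of their centers. An edge accounts for at most $30$ equations, so there are $\Omega(N)$ monochromatic edges. Theorem 3.2 gives

$$\log d+W\log^2d/d\ge cd .$$

This completes the proof of Theorem 3.3. ∎

## F Proof of Theorem 3.4

We may assume $R\le Q\le d$, since no query needs to be repeated.

**Correctness:** The spectrum of $\Sigma$ lies in $[\kappa^{-1},\kappa]$. Let $w^*=\Theta e_v$, and let $w=\Sigma_{AA}^{-1}e_v$, extended by zeros. Put

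$$g=\Sigma(w-w^*),\qquad\Delta=(w-w^*)^\top\Sigma(w-w^*).$$

The vector $g$ vanishes on $A$, and $w^*$ has at most $s$ nonzero entries outside $A$. Hence

$$\Delta=-\sum_{j\notin A}g_jw_j^*\le\sqrt s\,\|g\|_\infty\|w-w^*\|_2\le\sqrt{s\kappa\Delta}\,\|g\|_\infty,$$

so $\Delta\le s\kappa\|g\|_\infty^2$. Since $w$ minimizes $\Delta$ among vectors supported on $A$, adding $j$ to $A$ lowers $\Delta$ by at least $g_j^2/\kappa$. Initially $\Delta\le\Theta_{vv}\le\kappa$.

Let $\ell=\lceil C_1\log d\rceil$, and suppose that every estimated covariance entry has error at most $c_1\beta/\ell$. For small $c_1$ and $|A|\le\ell$, matrix perturbation gives $\|\widehat w-w\|_2\le\tau/4$ and $|\widehat g_j-g_j|\le\tau/4$.

Whenever an index $j$ is added, we then have $|g_j|\ge3\tau/4$ and $|g_j|\ge\|g\|_\infty/2$. Thus $\Delta\ge\tau^2/(2\kappa)$ before the addition, and the addition multiplies $\Delta$ by at most $1-1/(4s\kappa^2)$. Since $\beta\ge d^{-a}$, the algorithm stops with $|A|<\ell$ if $C_1$ is large. At that point $\|g\|_\infty\le2\tau$, so

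$$\|\widehat w-w^*\|_2\le\tau/4+2\kappa\sqrt s\,\tau<\beta/2 .$$

The output is therefore the neighborhood of $v$.

By Bernstein's inequality, with probability $1-o(1)$, every entry has half the permitted error on each of the first $d^3$ batches. This event also covers the reuse of a batch in later passes. Rounding products to a grid of width $c_1\beta/(2\ell)$ keeps the total error within the bound. On a further event of probability $1-o(1)$, each counter fits in $O(\log d)$ bits.

**Resources:** Run the $Q_i$ queries of round $i$ in parallel. Their active sets, the matrices $\widehat\Sigma_{AA}$ and all earlier answers fit in $M/2$ bits when $\Lambda$ is large enough. With the other half of the memory, one batch handles $\Omega(M/\log^2d)$ rows $\widehat\Sigma_{jA}$. The total number of batch readings is therefore

$$\sum_{i\le R}O\Big(\ell\Big(1+\frac{dQ_i\log^2d}M\Big)\Big)=O\big((R+dQ/M)\log^3d\big),$$

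which is less than $d^3$. The assumptions on $n$ and $pn$ supply this many readings. The total error is at most $1/4+o(1)$. This completes the proof of Theorem 3.4. ∎

**The testers in the table:** For connectivity, the breadth-first tester of [12], which is also used in [18], has $Q=\widetilde O(1/\epsilon)$ and $R=O(1/\epsilon)$.

If a graph is $\epsilon$-far from having no $r$-clique, then at least $\epsilon d/2$ vertices lie in an $r$-clique. Otherwise, isolating those vertices would remove all $r$-cliques with fewer than $\epsilon sd/2$ deletions. Querying $O(1/\epsilon)$ random vertices and then their neighbors therefore suffices.

For bipartiteness with constant $\epsilon$, running the random walks of [11] in parallel gives $Q=\widetilde O(\sqrt d)$ and $R=(\log d)^{O(1)}$. For $K$-colorability, we query all $d$ vertices in one round and check the recovered graph exhaustively.
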